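# Noise Sets the Surplus: Optimal Defenses Against Strategic Play

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimizer who anticipates a Follow-the-Regularized-Leader (FTRL) learner can earn $\Omega(\sqrt T)$ more than the value of a zero-sum game. Su and Vlatakis-Gkaragkounis recently showed that noise in the learner's cumulative scores does not remove this *strategic surplus*. We determine how much surplus the best possible learner must concede. The score errors may be arbitrary, and even chosen by the optimizer. The learner is told neither the game, nor the horizon $T$, nor the size $N$ of the errors.

First, in zero-sum games with $m$ learner actions, the minimax surplus is $\Theta(mN\log T)$ once $T$ is polynomially large in $m$ and $N$. The optimal learner changes its strategy only $O(m\log T)$ times. Second, a single no-swap-regret learner concedes only $O(N\log^3T)$ above the Stackelberg value, both in every zero-sum game and in almost every general-sum game. Third, such protection is incompatible with fast regret rates. In zero-sum games satisfying a standard geometric condition, a learner with noiseless regret $R$ amplifies noise into surplus by a factor $\Omega(T/R)$. This trade-off is tight up to logarithms.

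## 1 Introduction

A tennis player waiting for a serve has to lean toward her forehand or her backhand. She decides with the help of a tally, kept by her coach, of how well each choice would have done so far. Some serves are miscounted and others are entered late. The server knows how she uses the tally, and he may also know where it is wrong. How many points must she give away?

If she uses FTRL, she gives away many. A learner-aware optimizer can collect order $\sqrt T$ above the minimax value [ADD24, SV26a]. Su and Vlatakis-Gkaragkounis [SV26b] introduced a model with arbitrarily dependent perturbations of the cumulative scores, and asked whether noise protects a no-regret learner. For FTRL they showed that, under suitable conditions, the $\Omega(\sqrt T)$ surplus survives. In general-sum games FTRL can concede $\Omega(T)$ above the Stackelberg value. The standard remedy, no-swap-regret learning, lowers this to $O(\sqrt T)$ when feedback is exact [DSS19, LC25].

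These results leave open whether $\sqrt T$ is a cost of learning or a cost of particular learning rules. We therefore ask:

- **(Q1)** *Over all learning rules, how small can the surplus be when the scores are noisy?*
- **(Q2)** *What must a learner give up to achieve this?*

**Technical challenges.** Consecutive score errors cancel while the learner holds one strategy, but each move can cost her order $N$. She must therefore move rarely. When her payoff disappoints, she cannot tell whether her strategy is poor, the value is lower than she thought, or the noise is larger. In a general-sum game, she also never sees the payoff that she is trying to cap.

**Our results at a glance.**

⋆ *Learner's side*

- **Securing the value.** A deterministic learner concedes $O(mN\log T)$ in every zero-sum game, simultaneously for all $N$ and $T$ (Theorem 3.1).
- **Resisting manipulation.** A second learner, built on the first, concedes $O(N\log^3T)$ in every zero-sum game and almost every general-sum game (Theorem 3.4). In the latter games its surplus is $O(\log T)$ when the noise is bounded.

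⋆ *Optimizer's side*

- **Surplus from a hidden equilibrium.** Every learner can be made to concede $\Omega(mN\log T)$, even one that knows $N$ and $T$ (Theorem 4.1).
- **Surplus from forced movement.** Under the geometric condition of [SV26b], a learner with noiseless regret $R\ll\sqrt{NT}$ concedes $\Omega(\sqrt{NT})$, even if it knows the game (Theorem 4.3).

### 1.1 Related Work

▶ ***Regret against the value.*** In zero-sum games, surplus is also called Nash regret. Polylogarithmic bounds are known under stochastic feedback [MJR23, Zha26], and logarithmic bounds are known in games with a strict pure equilibrium [ILM+26]. With exact payoff vectors, an $O(m\log T)$ bound follows from the universal portfolio [CO96], applied to the returns $2+B^\top x_t$, and the AM–GM inequality. These results do not cover arbitrary errors in cumulative scores. Such errors appear in [CSF26], which obtains regret $O((\ell+N/\ell)\sqrt T)$ in two-action games, for a tuning parameter $\ell\ge1$.

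▶ ***Cutting planes.*** Our first learner descends from the center-of-gravity method and its version for approximate centroids [BV04]. Low-regret cutting planes are central to online inverse optimization [GGK+21, CGG+26]. Here we cut jointly in the strategy, the value and the noise level, and we arrange to make progress even when no cut arrives.

▶ ***Other ideas we use.*** Our second learner combines the Blum–Mansour reduction [BM07], a prior concentrated on one expert [EKMW08, KP11], and the stability of stationary distributions [CP20]. Its analysis is a self-bounding argument, as in [GSE14]. Our first lower bound hides information in a random walk, an idea from repeated games with incomplete information [AM95, DM03].

**Organization.** Section 2 sets up the model. Section 3 constructs the learners, Section 4 gives the lower bounds, and Section 5 evaluates concrete noise models. The appendices contain all proofs.

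## 2 Preliminaries

The optimizer and the learner have payoff matrices $A,B\in[-1,1]^{n\times m}$, with $m\ge2$. The game is zero-sum if $B=-A$. In round $t=0,\dots,T-1$ they choose $x_t\in\Delta_n$ and $y_t\in\Delta_m$. The letters $c,C$ denote positive absolute constants, and subscripts indicate dependence on the game.

**The optimizer.** Let $V_j$ be the maximum of $(A^\top x)_j$ over those $x$ to which $j$ is a best response under $B$. Set $V_j=-\infty$ if there is no such $x$. The *Stackelberg value* is $V=\max_jV_j$. In a zero-sum game it equals the minimax value $\operatorname{Val}(A)$. Define
$$\operatorname{Surplus}_T=\sum_{t<T}x_t^\top Ay_t-TV.$$

**The learner.** Her cumulative score is $S_t=\sum_{\tau<t}B^\top x_\tau$. Before round $t$ she sees only the report $S_t+Z_t$. Her security level is $v=\max_y\min_xx^\top By$. Her *shortfall* and *swap regret* are
$$\operatorname{Short}_T=Tv-\sum_{t<T}x_t^\top By_t,\qquad \operatorname{Swap}_T=\sum_j\max_k\sum_{t<T}y_{t,j}\big((B^\top x_t)_k-(B^\top x_t)_j\big).$$
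Swap regret bounds external regret. In a zero-sum game, $\operatorname{Short}_T=\operatorname{Surplus}_T$.

**Definition 2.1 (Noise level).** $N_T$ is the least integer $N\ge1$ such that $\|Z_t\|_\infty>N$ for at most $N$ indices $t\in\{1,\dots,T\}$.

Thus a few reports may be arbitrarily wrong. Our learners are deterministic and know only $m$. Their guarantees hold for every pair of sequences $(x_t)$ and $(Z_t)$, so they cover adaptive optimizers who control the noise. Our lower bounds allow randomized learners and use only oblivious play.

**Filtering the reports.** Both learners first compute
$$X_0=0,\qquad X_{t+1}=X_t+g_t,\qquad g_t=\operatorname{clip}_{[-2,2]}(S_{t+1}+Z_{t+1}-X_t),$$
with clipping applied to each coordinate. For strategies $p_t\in\Delta_m$, write $\operatorname{Mov}_T(p)=\sum_{t=1}^{T-1}\|p_t-p_{t-1}\|_1$.

**Lemma 2.2 (Noise costs only movement).** *For $t\le T$ we have $\|X_t-S_t\|_\infty\le4N_T$. For every sequence $p_t\in\Delta_m$,*
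$$\Big|\sum_{t<T}\langle g_t-B^\top x_t,\,p_t\rangle\Big|\le4N_T\big(1+\operatorname{Mov}_T(p)\big).$$

**Remark 2.3 (Common shifts).** The standing assumption of [SV26b] controls only differences between noise coordinates, although its concrete noise models control the whole vector. We need the whole vector. If shifts along $\mathbf 1$ are unrestricted, every learner concedes $\Omega(\sqrt T)$ in some zero-sum game (Appendix C.3). The same bound holds without noise for any learner that ignores such shifts, as FTRL does.

## 3 Learner Dynamics under Arbitrary Noise

### 3.1 Securing the Value: Rare Switches

A *certificate* is a point $z=(u,w)$ of the convex body
$$\mathcal C_0=\{(u,w)\in\mathbb R_{\ge0}^m\times\mathbb R:\ |w|\le s\le1\},\qquad s=s(z)=\textstyle\sum_ju_j.$$
For $s>0$, it claims that the strategy $u/s$ earns $w/s$ per round on every interval, up to a total deficit of $1/s$. This scaling makes the claim linear in $z$. The certificates still valid at time $t$ form the convex set
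$$\mathcal C_t=\{z\in\mathcal C_0:\ (t_2-t_1)w-\langle X_{t_2}-X_{t_1},u\rangle\le1\ \text{ for all }0\le t_1\le t_2\le t\}.$$
For $t\ge1$ it contains $\mathcal C_0/(3t)$, so it has positive volume.

Write $\hat y_t$ for this learner's strategies and $O_t=\sum_{\tau<t}\langle g_\tau,\hat y_\tau\rangle$ for their filtered payoff. Let $\mu_t$ be the probability measure on $\mathcal C_t$ with density proportional to
$$\exp\big(\beta(tw-O_ts)\big),\qquad\beta=10^{-5}.$$
It favors the certificates that the learner trails most, in units of their own deficits.

**The anchor learner.** Play proceeds in blocks. A block starting at time $t$ runs as follows.

1. Compute the mean $\bar z=(\bar u,\bar w)$ of $\mu_t$. Put $\bar s=s(\bar z)$ and $Y(z)=w-(\bar w/\bar s)s$. Let $\sigma>0$ be the standard deviation of $Y$ under $\mu_t$.
2. Set $\hat z=(\hat u,\hat w)=\bar z+\operatorname{Cov}_{\mu_t}(z,Y)/(10\sigma)$ and $\hat s=s(\hat z)$.
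3. Play $\hat u/\hat s$ for $d$ rounds, where $d\ge1$ is the first integer satisfying either
$$d\hat w-\langle X_{t+d}-X_t,\hat u\rangle>1\quad\text{(refutation)}\qquad\text{or}\qquad\sigma d\ge2000\quad\text{(timeout)}.$$

**Theorem 3.1 (Securing the value).** *The anchor learner is well defined. For every game, trajectory, noise sequence and $T\ge1$, it changes strategy at most $Cm\log 2T$ times before time $T$. Moreover,*
$$Tv-O_T\le CmN_T\log2T\qquad\text{and}\qquad\operatorname{Short}_T\le CmN_T\log2T.$$
*In particular, $\operatorname{Surplus}_T\le CmN_T\log 2T$ in every zero-sum game.*

*Proof idea.* The point $\hat z$ is nearly central, so refuting it removes a constant fraction of the total weight. It also promises slightly more than the mean certificate. If it survives until the timeout, the learner gains on the typical certificate, and the total weight again falls by a constant factor. The weight cannot fall below $T^{-O(m)}$ times its initial value. See Appendix B.2.

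### 3.2 Resisting Manipulation: Counting Only Mixed Play

In a general-sum game, securing one's own payoff does not cap the opponent's. We therefore add swap-regret minimization. Its learning rate depends on how far play has been from a single pure action. For a set $I$ of rounds, define
$$\operatorname{Mix}(I)=\min_j\sum_{t\in I}(1-y_{t,j}),\qquad\operatorname{Mix}_T=\operatorname{Mix}(\{0,\dots,T-1\}).$$

**The swap learner with exponent $\rho\in[1/2,1]$.** Simulate the anchor learner to obtain $\hat y_t$. Play proceeds in phases $i=1,2,\dots$, and phase $i$ ends as soon as $\operatorname{Mix}$ of its own rounds reaches $2^i$. In phase $i$, put $\eta_i=i^22^{-\rho i}/20$. For $j,k\in[m]$, set
$$\omega_{j0}=\exp\Big(\eta_i\sum_\tau y_{\tau,j}\langle g_\tau,\hat y_\tau\rangle\Big),\qquad\omega_{jk}=\frac{\eta_i}{m^2}\exp\Big(\eta_i\sum_\tau y_{\tau,j}g_{\tau,k}\Big),$$
where $\tau$ ranges over the earlier rounds of the phase. Let $\Pi_t$ be the stochastic matrix whose $j$-th row is proportional to $\omega_{j0}\hat y_t+\sum_{k=1}^m\omega_{jk}e_k$. Its entries are positive, and the learner plays its stationary distribution $y_t$.

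**Proposition 3.2.** *Let $L=2+\operatorname{Mix}_T$ and $M=m\log2T+L^{1-\rho}\log^3L$. For every game, trajectory, noise sequence and $T\ge1$, the swap learner satisfies*
$$\operatorname{Short}_T\le CN_TM,\qquad\operatorname{Swap}_T\le C\,m\log m\,\frac{L^\rho}{\log L}+CN_TM.$$

Call a game *regular* if exactly one action $j$ has $V_j=V$. In such a game, mixing by the learner is costly to the optimizer.

**Lemma 3.3.** *For every $B$, the game $(A,B)$ is regular for Lebesgue-almost every $A$. Every regular game has constants $\delta>0$ and $\Lambda<\infty$ such that every play satisfies*
$$\operatorname{Surplus}_T\le\Lambda\operatorname{Swap}_T-\delta\operatorname{Mix}_T.$$

By Proposition 3.2, large swap regret requires either large noise or even more mixing. The negative term then absorbs everything except the contribution of the noise.

**Theorem 3.4 (One learner for almost all games).** *For every trajectory, noise sequence and $T\ge1$, the swap learner with $\rho=1$ satisfies the following, with $N=N_T$.*

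1. *In every zero-sum game, $\operatorname{Surplus}_T\le CN(m\log2T+\log^32T)$.*
2. *In every regular game, $\operatorname{Surplus}_T\le C_{A,B}\,N(\log2T+\log^32N)$.*
3. *In every game, $\operatorname{Swap}_T\le C(m\log m)\,T/\log2T+CN(m\log2T+\log^32T)$.*

*For general $\rho\in[1/2,1]$, part 2 holds with the bound $C_{A,B}\big(N\log2T+(N\log^32N)^{1/\rho}\big)$.*

With exact feedback, $\rho=1/2$ gives $\widetilde O(\sqrt T)$ swap regret together with $O(\log T)$ surplus in almost every game. Some exceptional games are unavoidable: every learner concedes $\Omega(\sqrt T)$ in some noiseless general-sum game (Appendix C.3).

## 4 Exploiting an Arbitrary Learner

### 4.1 Information Exploitation: A Hidden Equilibrium

The optimizer can use noise to reveal the minimax strategy one binary digit at a time, earning order $N$ for each digit.

**Theorem 4.1 (Optimality).** *Fix integers $m\ge2$, $N\ge1$ and $T\ge24N$, and any learner, which may know all three. There are a zero-sum game with at most $m$ rows, a deterministic trajectory, and deterministic noise with $\max_t\|Z_t\|_\infty\le N$, such that*
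$$\mathbb E\operatorname{Surplus}_T\ge\begin{cases}c\sqrt{NT},&T<6Nm^2,\\[2pt] c\,mN\log\dfrac{T}{Nm^2},&T\ge6Nm^2.\end{cases}$$

Together with Theorem 3.1, this answers (Q1) for zero-sum games: **the minimax surplus is $\Theta(mN\log T)$ whenever $T\ge(6Nm^2)^2$.** In this range, ignorance of $N$ and $T$ costs only a constant factor.

### 4.2 Regret Exploitation: Forced Movement

The regret rate in Theorem 3.4 is slow, and this is necessary. We use the geometric condition under which [SV26b] analyzes alternating play.

**Assumption 4.2.** The game is zero-sum. There are a max–min strategy $x^\star$, best responses $i,j$ to it, and a row $\ell$ such that $\gamma:=x^\star_\ell(A_{\ell i}-A_{\ell j})/2>0$.

Fix a game and a horizon. A learner's *amplification* $\kappa$ is the least number such that $\mathbb E\operatorname{Surplus}_T\le\kappa N$ for all integers $N\ge1$, all deterministic trajectories, and all deterministic noise bounded by $N$.

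**Theorem 4.3 (Regret versus amplification).** *Under Assumption 4.2, suppose a learner has expected external regret at most $R>0$ at horizon $T$, on every deterministic trajectory with exact feedback. For each integer $1\le N\le T/2$, some deterministic trajectory and deterministic noise bounded by $N$ give*
$$\mathbb E\operatorname{Surplus}_T\ge\frac{\gamma}{32}\sqrt{NT}-\frac{9R}{\gamma}.$$
*Consequently, $\kappa R\ge c_AT$ whenever $\sqrt T\le R\le c_AT$.*

*Proof idea.* A regret guarantee lets fictitious reports hold the learner near a moving target. The true play anticipates the target's moves, while its scores stay within $N$ of the reports.

For fixed $m$, Proposition 3.2 gives $R=\widetilde O(T^\rho)$ and $\kappa=\widetilde O(T^{1-\rho})$ for each $\rho\in[1/2,1]$. The trade-off is therefore tight up to logarithms along its whole range, which answers (Q2).

## 5 Noise Models and Surplus Rates

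Table 1 evaluates the bounds for a fixed game and noise law. As in [SV26b], *fresh* noise has a common marginal law and arbitrary dependence over time. *Cumulative* noise is a sum of centered i.i.d. increments.

| Noise model | $\mathbb EN_T$ | Zero-sum (anchor learner) | Regular (swap learner, $\rho=1$) |
|---|---|---|---|
| None, or bounded | $1$ | $\log T$ | $\log T$ |
| Fresh sub-Gaussian | $\sqrt{\log T}$ | $\log^{3/2}T$ | $\log^{3/2}T$ |
| Fresh, finite variance | $T^{1/3}$ | $T^{1/3}\log T$ | $T^{1/3}\log^3T$ |
| Reports at most $D\ge1$ rounds old | $D$ | $D\log T$ | $D\log^3T$ |
| Cumulative, finite variance | $\sqrt T$ | $\sqrt T\log T$ | $\sqrt T\log^3T$ |

*Table 1. Upper bounds on the expected noise level and surplus, up to constants (Appendix D).*

**Reading the table.** Without noise, or with centered fresh noise of finite variance, standard FTRL at rate $t^{-1/2}$ concedes $\Omega(\sqrt T)$ under Assumption 4.2 [SV26b]. The anchor learner improves on this by a polynomial factor, without knowing which model applies. In the last row the noise itself has order $\sqrt T$, and our bounds give no improvement.

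## 6 Conclusion

The surplus that a learner must concede in zero-sum games is proportional to the error in her scores, with an optimal factor of order $m\log T$. One learner achieves a polylogarithmic factor in all zero-sum games and almost all general-sum games. In the zero-sum case, this protection requires giving up fast regret rates.

We have not optimized the absolute constants or analyzed running time. For $\rho=1$, the constant $C_{A,B}$ in our proof can be exponential in $\Lambda m\log m/\delta$. The best power of the logarithm in Theorem 3.4 remains open.

## A A Primer in Log-Concave Measures and Markov Chains

**Fact A.1** ([LV07, Section 5]). *Let $f$ be a nonzero linear function of a random vector with a log-concave density. Then $\xi=(f-\mathbb Ef)/\operatorname{sd}(f)$ has a log-concave density bounded by $1$. Moreover, $\Pr(\xi\ge0)\ge1/e$, and $\Pr(|\xi|>r)\le e^{1-r}$ for all $r\ge0$.*

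**Lemma A.2.** *For such an $f$:*

- *(a) $\Pr\big(f\ge\mathbb Ef+\operatorname{sd}(f)/10\big)>1/4$.*
- *(b) If $f\ge0$ almost surely, then $\operatorname{sd}(f)\le2\,\mathbb Ef$.*
- *(c) If $\operatorname{sd}(f)\le1/8$, then $\mathbb Ee^f\le\exp(\mathbb Ef+\operatorname{Var}f)$.*

*Proof.* Write $\tau=\operatorname{sd}(f)$. The probability in (a) is at least $1/e-1/10$. For (b), a nonnegative variable with density at most $1/\tau$ has mean at least $\tau/2$. For (c), the tail bound gives $\mathbb E|\xi|^k\le e\,k!$. Hence
$$\mathbb Ee^{\tau\xi}\le1+\frac{\tau^2}2+\frac{e\tau^3}{1-\tau}\le1+\tau^2.\qquad\square$$

**Fact A.3** (Markov chain tree theorem [AT89]). *Let $\Pi$ be a stochastic matrix with positive entries. The stationary probability of $k$ is proportional to the sum, over spanning trees directed toward $k$, of the product of $\Pi_{jj'}$ over the edges $j\to j'$ of the tree.*

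Each of these products contains at most one entry from each row.

## B Proofs for Learner Dynamics under Arbitrary Noise

Throughout this appendix, $N=N_T$.

### B.1 Proof of Lemma 2.2

Let $E_t=X_t-S_t$, and first work in one coordinate. Put $D=X_t-S_{t+1}$, so that $|D|\le|E_t|+1$. Then $E_{t+1}$ is the median of $D-2$, $Z_{t+1}$ and $D+2$. Therefore
$$|E_{t+1}|\le|E_t|+3\qquad\text{and}\qquad|E_{t+1}|\le\max\{|Z_{t+1}|,|E_t|\}.$$
The quantity $\max\{N,|E_t|\}$ starts at $N$. It increases only when $|Z_{t+1}|>N$, and then by at most $3$. This happens at most $N$ times, so $\|E_t\|_\infty\le4N$.

Since $g_t-B^\top x_t=E_{t+1}-E_t$, summation by parts gives
$$\sum_{t<T}\langle g_t-B^\top x_t,p_t\rangle=\langle E_T,p_{T-1}\rangle+\sum_{t=1}^{T-1}\langle E_t,p_{t-1}-p_t\rangle.$$
The second claim follows. $\square$

### B.2 Proof of Theorem 3.1

We track the total weight
$$W_t=\int_{\mathcal C_t}\exp\big(\beta(tw-O_ts)\big)\,dz.$$
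Fix a block starting at time $t$. All moments below are taken under the log-concave measure $\mu_t$.

**The strategy is well defined.** For every linear $f$, Cauchy–Schwarz gives
$$|f(\hat z)-\mathbb Ef|=\frac{|\operatorname{Cov}(f,Y)|}{10\sigma}\le\frac{\operatorname{sd}(f)}{10}.$$
By Lemma A.2(a), every nonzero linear $f$ therefore satisfies
$$\mu_t\{f\ge f(\hat z)\}>1/4.\tag{1}$$
No hyperplane can then strictly separate $\hat z$ from the compact convex set $\mathcal C_t$, so $\hat z\in\mathcal C_t$. Lemma A.2(b) gives $\operatorname{sd}(s)\le2\bar s$, and hence $0.8\bar s\le\hat s\le1.2\bar s$. Thus $\hat u/\hat s\in\Delta_m$, and
$$\tfrac56\le\mathbb E[s/\hat s]\le\tfrac54,\qquad\operatorname{sd}(s/\hat s)\le\tfrac52.\tag{2}$$

**The change in the exponent.** Consider a time $t+d$, with $d\ge1$, no later than the end of the block. Let
$$F(z)=dw-\langle X_{t+d}-X_t,u\rangle.$$
The block had not ended one round earlier. One round raises $F(\hat z)$ by at most $3$, and $\sigma\le2$ because $|Y|\le2$. Hence $F(\hat z)\le4$ and $\sigma d\le2002$.

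The first inequality gives $O_{t+d}-O_t\ge(d\hat w-4)/\hat s$. Since $Y(\bar z)=0$, we have $Y(\hat z)=\sigma/10$, or equivalently
$$\frac{\hat w}{\hat s}=\frac{\bar w}{\bar s}+\frac{\sigma}{10\hat s}.$$
As $s\ge0$, the exponent at any $z\in\mathcal C_t$ changes by
$$\beta\big(dw-(O_{t+d}-O_t)s\big)\le U(z):=\beta d\,Y(z)-\beta\Big(\frac{\sigma d}{10}-4\Big)\frac{s}{\hat s}.$$
The function $U$ is linear and nonzero. By (2),
$$\mathbb EU\le5\beta,\qquad\operatorname{sd}(U)\le\beta\big(2002+\tfrac52\cdot200\big)<0.026,\qquad\operatorname{Var}U\le68\beta.$$
Also, $W_{t+d}/W_t\le\mathbb E\big[e^U\mathbf 1_{\mathcal C_{t+d}}\big]$. By Lemma A.2(c), this ratio is always at most $e^{73\beta}$.

**Every completed block lowers the weight.** At a timeout, $\sigma d\ge2000$, so $\mathbb EU\le-\frac56\cdot196\beta\le-163\beta$. The ratio is then at most $e^{-95\beta}$.

At a refutation, $\mathcal C_{t+d}\subseteq\{F\le1\}\subseteq\{F<F(\hat z)\}$. By (1), this set has measure less than $3/4$. Cauchy–Schwarz and Lemma A.2(c), applied to $2U$, give
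$$\frac{W_{t+d}}{W_t}\le\sqrt{3/4}\,\exp(\mathbb EU+2\operatorname{Var}U)<0.87<e^{-95\beta}.$$
If $K$ blocks have been completed by time $T$, then
$$\log(W_T/W_0)\le-95\beta K+73\beta.\tag{3}$$

**The weight cannot be too small.** Fix $z^\star=(u^\star,w^\star)\in\mathcal C_T$ and put $s^\star=s(z^\star)$. By convexity, $\mathcal C_T$ contains $\frac12z^\star+\frac1{6T}\mathcal C_0$. This set has volume $(6T)^{-(m+1)}W_0$. Since $|O_T|\le2T$, the exponent on it is at least $\frac\beta2(Tw^\star-O_Ts^\star-1)$. Comparing with (3),
$$\frac\beta2(Tw^\star-O_Ts^\star)+95\beta K\le(m+1)\log6T+1.\tag{4}$$

Taking $z^\star=0$ gives $K\le Cm\log2T$.

Now let $y^\star$ guarantee the learner $v$. By Lemma 2.2, for all $t_1\le t_2\le T$,
$$(t_2-t_1)v-\langle X_{t_2}-X_{t_1},y^\star\rangle\le8N.$$
Hence $(y^\star,v)/(8N)\in\mathcal C_T$, and (4) gives $Tv-O_T\le CmN\log2T$. Finally, $\operatorname{Mov}_T(\hat y)\le2K$, so Lemma 2.2 yields
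$$\operatorname{Short}_T\le Tv-O_T+4N(1+2K)\le CmN\log2T.\qquad\square$$

### B.3 Proof of Proposition 3.2

Fix a phase $i$, let $I$ be its rounds before time $T$, and write $\eta=\eta_i$. Since $i^22^{-i/2}\le4.5$, we have $\eta\le1/4$. By the stopping rule, some action $j_0$ satisfies
$$\sum_{t\in I}(1-y_{t,j_0})\le2^i+1\le2^{i+1}.\tag{5}$$

**Regret within a phase.** Row $j$ runs exponential weights on the experts $f_{t,0}=\hat y_t$ and $f_{t,k}=e_k$ for $k\in[m]$. Expert $k$ gains $y_{t,j}\langle g_t,f_{t,k}\rangle$. The normalized prior $\pi$ satisfies
$$\log(1/\pi_0)\le\eta/m,\qquad\log(1/\pi_k)\le\log(2m^2/\eta)\quad(k\ge1).$$

Subtracting the common amount $y_{t,j}g_{t,j}$ from all gains does not change the normalized weights. The shifted gain of expert $k$ has absolute value at most $4y_{t,j}(1-(f_{t,k})_j)\le4$. Its second moment under the current weights is therefore at most $16y_{t,j}(1-\Pi_{t,jj})$.

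Apply $e^a\le1+a+a^2$, valid for $|a|\le1$, and telescope the logarithm of the row's total weight. For every expert $k$, with $\Pi_{t,j}$ denoting row $j$, this gives
$$\sum_{t\in I}y_{t,j}\langle g_t,f_{t,k}-\Pi_{t,j}\rangle\le\frac{\log(1/\pi_k)}\eta+16\eta\sum_{t\in I}y_{t,j}(1-\Pi_{t,jj}).\tag{6}$$

Stationarity means $\sum_jy_{t,j}\Pi_{t,j}=y_t$. In particular, the flow out of $j_0$ equals the flow into it, which is at most $1-y_{t,j_0}$. Thus
$$\sum_jy_{t,j}(1-\Pi_{t,jj})\le2(1-y_{t,j_0}).$$
Sum (6) over $j$ and use (5). Choosing $k=0$ in every row gives
$$\sum_{t\in I}\langle g_t,\hat y_t-y_t\rangle\le1+64\eta2^i.\tag{7}$$
For $\varphi:[m]\to[m]$, put $y_t^\varphi=\sum_jy_{t,j}e_{\varphi(j)}$. Choosing $k=\varphi(j)$ in row $j$, and using $\log(2m^2/\eta)\le Ci\log m$, gives
$$\sum_{t\in I}\langle g_t,y^\varphi_t-y_t\rangle\le C\,m\log m\,\frac{2^{\rho i}}i+64\eta2^i.\tag{8}$$

**Movement within a phase.** Suppose $t,t+1\in I$ and $\hat y_{t+1}=\hat y_t$. Each weight in row $j$ changes by a factor between $e^{-2\eta y_{t,j}}$ and $e^{2\eta y_{t,j}}$. The logarithm of each entry of that row therefore changes by at most $4\eta y_{t,j}$.

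The logarithm of each tree product in Fact A.3 then changes by at most $4\eta$. After normalization, each $\log y_{t,k}$ changes by at most $8\eta\le2$. Hence
$$\|y_{t+1}-y_t\|_1\le2\sum_{k\ne j_0}|y_{t+1,k}-y_{t,k}|\le52\eta(1-y_{t,j_0}).$$
By (5), these steps contribute at most $104\eta2^i$ to the movement.

**Summing over phases.** If phase $i\ge2$ has begun, then $\operatorname{Mix}_T\ge2^{i-1}$. So every phase that has begun has index at most $\bar\imath=\lfloor\log_22L\rfloor$. Since $\rho\ge1/2$,
$$\sum_{i\le\bar\imath}\frac{2^{\rho i}}i\le\frac{CL^\rho}{\log L},\qquad\sum_{i\le\bar\imath}(1+\eta_i2^i)\le CL^{1-\rho}\log^3L.$$
A step at which the phase or the anchor changes contributes at most $2$ to the movement. By Theorem 3.1, it follows that $\operatorname{Mov}_T(y)\le CM$.

Summing (7) and using Theorem 3.1 gives $Tv-\sum_{t<T}\langle g_t,y_t\rangle\le CNM$. Lemma 2.2 converts this into the shortfall bound.

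For swap regret, sum (8) and apply Lemma 2.2 to both $y$ and $y^\varphi$, noting that $\operatorname{Mov}_T(y^\varphi)\le\operatorname{Mov}_T(y)$. Then maximize over $\varphi$. $\square$

### B.4 Proof of Lemma 3.3

Fix $B$. The set of $j$ with finite $V_j$ is nonempty and does not depend on $A$. Each finite $V_j$ is a continuous function of column $j$ of $A$ alone. Adding a constant to that column adds the same constant to $V_j$. By Fubini's theorem, a tie between two finite values occurs only on a null set.

Now let the game be regular, with maximizer $j^\star$. Choose $\delta>0$ with $V_j\le V-\delta$ for all $j\ne j^\star$. We claim that there are $\lambda_{jk}\ge0$ such that, for all $j$ and all $x\in\Delta_n$,
$$(A^\top x)_j\le V-\delta\,\mathbf 1\{j\ne j^\star\}+\sum_k\lambda_{jk}\big((B^\top x)_k-(B^\top x)_j\big).\tag{9}$$
If $V_j$ is finite, this follows from duality for the linear program defining $V_j$. Otherwise $j$ is never a best response, so by the minimax theorem some mixed strategy strictly dominates it. A large multiple of that mixed strategy satisfies (9).

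Apply (9) at $x_t$, multiply by $y_{t,j}$, and sum over $j$ and $t$. We have $\sum_t(1-y_{t,j^\star})\ge\operatorname{Mix}_T$, and each maximum in the definition of $\operatorname{Swap}_T$ is nonnegative. The lemma follows with $\Lambda=\max_j\sum_k\lambda_{jk}$. $\square$

### B.5 Proof of Theorem 3.4

Parts 1 and 3 follow from Proposition 3.2, because $2\le L\le T+2$.

For part 2, take any $\rho\in[1/2,1]$. Proposition 3.2 and Lemma 3.3 give
$$\operatorname{Surplus}_T\le C_{A,B}N\log2T+\Big[\frac{C_{A,B}L}{\log L}-\frac{\delta L}2\Big]+\Big[C_{A,B}NL^{1-\rho}\log^3L-\frac{\delta L}2\Big].$$
The first bracket is bounded above over $L\ge2$ by a constant depending only on the game.

The second bracket is positive only if $L^\rho\le C_{A,B}N\log^3L$. Since $\rho\ge1/2$ and $\log^3L\le CL^{1/4}$, this forces $\log L\le C_{A,B}\log2N$. It follows that $L\le C_{A,B}(N\log^32N)^{1/\rho}$. Substituting both bounds shows that the second bracket is at most $C_{A,B}(N\log^32N)^{1/\rho}$. $\square$

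## C Proofs for Exploiting an Arbitrary Learner

### C.1 Proof of Theorem 4.1

Let $k\le m/2$ be a power of two, and let $J\ge1$ be an integer with $6Nk^24^J\le T$. We first obtain surplus $NkJ/12$.

**The games.** Let $h_1,\dots,h_k\in\{\pm1\}^k$ be the orthogonal rows of a Hadamard matrix. Label $2k$ learner actions by $(a,\pm)$ with $a\in[k]$, and let any further actions duplicate these. Define $f_i\in\{\pm1\}^m$ by $f_i(a,\pm)=\pm h_i(a)$.

For $p\in\mathbb R^k$ with $\|p\|_\infty\le k^{-1/2}$, let $A^p$ have the $2k$ rows
$$\pm\tfrac12(f_i-p_i\mathbf 1),\qquad i\in[k].$$
Its value is zero. Indeed, mixing opposite rows equally gives the zero vector. In the other direction, $u=k^{-1}\sum_ip_ih_i$ satisfies $\langle h_i,u\rangle=p_i$ and $\|u\|_1\le\sqrt k\,\|u\|_2\le1$. Hence some $y\in\Delta_m$, supported on the $2k$ labeled actions, has $y_{(a,+)}-y_{(a,-)}=u_a$ for all $a$. This $y$ makes every row pay zero.

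**A random game and trajectory.** Put $R_r=2^r\lceil\sqrt k\rceil$. For $i=1,\dots,k$ in turn, run stages $r=1,\dots,J$. Stage $(i,r)$ consists of $R_r^2$ blocks of $N$ rounds.

Each block receives an independent fair sign $\alpha$, until the signs of the stage sum to $\pm R_r$. Any remaining blocks of the stage receive $\alpha=0$. Let $D_{ir}$ be the final sum of the stage, and set
$$p_i=-\sum_{r=1}^J\frac{\operatorname{sign}(D_{ir})}{R_r}.$$
Then $|p_i|\le k^{-1/2}$, and the game is $A^p$.

Throughout a block of stage $(i,r)$, the optimizer mixes the two rows indexed by $i$ so that $(A^p)^\top x_t=\frac\alpha6(f_i-p_i\mathbf 1)$. The stages take at most $6Nk^24^J\le T$ rounds. Afterwards the optimizer produces the zero vector and the reports are exact.

**The reports.** During the stages, the report is obtained from the true score by two changes. The current block is omitted, and each $p_i$ is replaced by its partial sum over the completed stages. Every report is thus a function of the signs of the completed blocks.

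Omitting the current block causes an error of at most $N/3$. During stage $(i,r)$, the replacement matters only for index $i$, and it changes $p_i$ by at most $2/R_r$. The signs accumulated for this index sum to at most $2R_r$ in absolute value. The resulting error is at most
$$\frac N6\cdot2R_r\cdot\frac2{R_r}=\frac{2N}3.$$
Hence $\|Z_t\|_\infty\le N$ for every $t$.

**The surplus.** Given the earlier signs and the learner's randomness, the current $\alpha$ has mean zero and $y_t$ is determined. So the terms $\alpha\langle f_i,y_t\rangle$ have mean zero. The variables $D_{ir}$ are independent and symmetric, and therefore
$$\mathbb E\operatorname{Surplus}_T=-\frac N6\sum_i\mathbb E\Big[p_i\sum_rD_{ir}\Big]=\frac N6\sum_{i,r}\frac{\mathbb E|D_{ir}|}{R_r}.$$

Let $\theta$ be the probability that stage $(i,r)$ reaches $\pm R_r$. Clearly $\mathbb ED_{ir}^2\ge\theta R_r^2$. By optional stopping, $\mathbb ED_{ir}^2$ also equals the expected number of nonzero signs, which is at least $(1-\theta)R_r^2$. Thus $\mathbb ED_{ir}^2\ge R_r^2/2$. Since $|D_{ir}|\le R_r$, we get $\mathbb E|D_{ir}|\ge R_r/2$.

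The expected surplus is therefore at least $NkJ/12$. Fix a realization of the signs that attains this average. The game, trajectory and noise are then deterministic.

**Choice of parameters.** If $T\ge6Nm^2$, take the largest power of two $k\le m/2$, and $J=\lfloor\log_4(T/(6Nk^2))\rfloor\ge1$. Otherwise, take $J=1$ and the largest power of two $k$ with $24Nk^2\le T$. These choices give the two bounds. $\square$

### C.2 Proof of Theorem 4.3

All reports below are deterministic, so we may replace each $y_t$ by its expectation over the learner's randomness.

**Reduction to one dimension.** We use the segment between the two alternating strategies of [SV26a, SV26b]:
$$x(\alpha)=x^\star+\alpha x^\star_\ell(e_\ell-x^\star)\in\Delta_n,\qquad|\alpha|\le1.$$
Write $A^\top x(\alpha)=A^\top x^\star+\alpha f$. Then $\|f\|_\infty\le1$ and $\gamma=(f_i-f_j)/2\le1$. Put $\nu=(f_i+f_j)/2$ and $q_t=(\langle f,y_t\rangle-\nu)/\gamma$. Since $x^\star$ is max–min,
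$$x(\alpha)^\top Ay_t\ge\operatorname{Val}(A)+\alpha(\nu+\gamma q_t).\tag{10}$$
For $|u|\le1$, the optimizer's payoff against $\frac{1+u}2e_i+\frac{1-u}2e_j$ is exactly $\operatorname{Val}(A)+\alpha(\nu+\gamma u)$.

We report the exact scores of a fictitious trajectory $x(\alpha_t)$. With $R'=R/\gamma$, define the affine function
$$r_t(u)=R'-\sum_{\tau<t}\alpha_\tau(q_\tau-u).$$
Then $r_t(u)\ge0$ for all $|u|\le1$ and $t\le T$. To see this, continue the fictitious trajectory with $x^\star$ until time $T$, and apply the regret bound together with (10).

**Holding the learner near a moving target.** Use $J=\lfloor T/N\rfloor\ge2$ blocks of $N$ rounds, and put $h=(8J)^{-1/2}$. Block $b$ has a target $u_b$, with $u_1=0$. Within that block, set $\alpha_t=\frac12\operatorname{sign}(q_t-u_b)$. This is well defined because $q_t$ depends only on $\alpha_0,\dots,\alpha_{t-1}$. When block $b<J$ ends, at time $t$, choose $u_{b+1}\in\{u_b-h,u_b+h\}$ to minimize $r_t(u)+8R'u^2$.

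Let $b(\tau)$ be the block containing round $\tau$. With $u$ the current target, consider
$$\Psi=r_t(u)+8R'u^2+\tfrac12\sum_{\tau<t}|q_\tau-u_{b(\tau)}|.$$
It starts at $R'$ and is constant within blocks. Averaging over the two choices shows that a change of target raises it by at most $8R'h^2=R'/J$. Hence $\Psi\le2R'$ throughout.

By induction, $|u_b|\le1/2$. Indeed, the next target lies in $[-1,1]$, where $r_t\ge0$, and then $\Psi\le2R'$ forces it into $[-1/2,1/2]$.

At time $JN$, the function $r=r_{JN}$ is nonnegative on $[-1,1]$ and satisfies $r(u_J)\le2R'$. Its slope $\sum_t\alpha_t$ is at most $r(0)$ in absolute value, so $r(0)\le2r(u_J)\le4R'$. With sums over $t<JN$, we obtain
$$\sum_t|q_t-u_{b(t)}|\le4R',\qquad\Big|\sum_t\alpha_t\Big|\le4R',\qquad\sum_t\alpha_tq_t\ge-3R'.\tag{11}$$

**The true trajectory.** Let $\epsilon_b=\operatorname{sign}(u_{b+1}-u_b)$ for $1\le b<J$, and let $\epsilon_0=\epsilon_J=0$. Put $\zeta_b=(\epsilon_{b-1}-\epsilon_b)/4$. Then
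$$|\zeta_b|\le\tfrac12,\qquad\sum_b\zeta_b=0,\qquad\sum_b\zeta_bu_b=\frac{(J-1)h}4.$$
The optimizer actually plays $x(\alpha_t+\zeta_{b(t)})$. After the last block, both trajectories play $x^\star$.

The reports correspond to the noise $Z_t=\big(\sum_{\tau<\min\{t,JN\}}\zeta_{b(\tau)}\big)f$. The coefficient equals $-N\epsilon_b/4$ at the end of block $b$ and is linear within blocks. Thus $\|Z_t\|_\infty\le N/4$.

By (10), (11), and the bounds $|\nu|,\gamma\le1$,
$$\mathbb E\operatorname{Surplus}_T\ge\sum_{t<JN}(\alpha_t+\zeta_{b(t)})(\nu+\gamma q_t)\ge\frac{\gamma N(J-1)h}4-9R'\ge\frac\gamma{32}\sqrt{NT}-\frac{9R}\gamma.$$
The last step uses $J-1\ge J/2$ and $J\ge T/(2N)$.

**Amplification.** Take $N=\lceil(576R/\gamma^2)^2/T\rceil$. If $\sqrt T\le R\le c_AT$ with $c_A$ small enough, then $N\le T/2$ and $N\le C_AR^2/T$. The surplus is at least $\gamma\sqrt{NT}/64$. Hence $\kappa\ge\frac\gamma{64}\sqrt{T/N}\ge c_AT/R$. $\square$

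### C.3 Necessity of the two restrictions

**Common shifts.** Use the games of Appendix C.1 with $k=1$. Draw independent fair signs $\alpha_0,\dots,\alpha_{T-1}$, and put $p_1=-\operatorname{sign}(\sum_t\alpha_t)$. In round $t$, the optimizer plays the row $\frac{\alpha_t}2(f_1-p_1\mathbf 1)$.

The report is $-\frac12\big(\sum_{\tau<t}\alpha_\tau\big)f_1$. It differs from the true score by a multiple of $\mathbf 1$, and it depends only on past signs. The expected surplus is therefore $\frac12\mathbb E|\sum_t\alpha_t|\ge c\sqrt T$, and some realization attains this.

**Exceptional general-sum games.** Let $B$ be matching pennies. For $j=1,2$, define $A^{(j)}_{ik}=(B_{ij}-B_{ik})/2$. Both games $(A^{(j)},B)$ have Stackelberg value zero, and their feedback is identical. The surplus in game $j$ is half the learner's regret against action $j$.

Against independent uniform rows, the learner earns zero in expectation, while the better fixed action earns at least $c\sqrt T$. Thus some trajectory has surplus $\Omega(\sqrt T)$ in one of the two games.

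## D Noise Models and Surplus Rates

We always have $N_T\le T$ and $N_T\le1+\max_{t\le T}\|Z_t\|_\infty$. This covers bounded noise. It also covers late reports, since a score at most $D$ rounds old has error at most $D$.

For sub-Gaussian marginals, a union bound gives $\mathbb EN_T^2=O(\log T)$ under any dependence. For cumulative noise with finite variance, Doob's inequality gives $\mathbb EN_T=O(\sqrt T)$.

For fresh noise with finite variance, suppose $N_T\ge2$. By minimality, more than $N_T-1$ reports have error greater than $N_T-1$. Hence
$$(N_T-1)^3\le\sum_{t=1}^T\|Z_t\|_\infty^2.$$
Jensen's inequality then gives $\mathbb EN_T=O(T^{1/3})$.

Theorems 3.1 and 3.4 hold for every realization, so we may take expectations in them. In the last column of Table 1, we use $\log^32N_T\le CN_T$ for sub-Gaussian noise, and $\log2N_T\le\log2T$ in the last three rows. $\square$
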